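# How Much Seed Money Do Stable Prices Cost in a Parimutuel Call Auction?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convex parimutuel call auction mechanism (CPCAM) of Peters, So and Ye is seeded with starting orders, which may be made arbitrarily small. We ask how much money the organizer must put at risk if no single order is to move the prices too far. We consider all deterministic mechanisms on $S$ states that clear limit orders at consistent state prices and charge those prices. For a worst-case loss $L$ and a worst-case price impact $\varepsilon$, we bound the product $L\varepsilon$.

If impact means relative price change per dollar wagered, the smallest possible product is exactly $S-1$, and the CPCAM with uniform starting orders attains it. If it means relative change per share, or absolute change per dollar, the CPCAM needs $\Omega(S)$ for all starting orders, while adding an entropy term gives $O(\sqrt{S\log S})$. For these two measures we prove a lower bound of $\Omega(\sqrt S)$ for every mechanism, and a matching $\Omega(\sqrt{S\log S})$ for mechanisms defined by a convex regularizer. Without limit prices, $O(\log S)$ suffices for both. Limit prices therefore raise the cost of stability exponentially.

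**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Call Auctions, Limit Orders, Starting Orders, Price Impact, Lower Bounds

## 1. INTRODUCTION

### 1.1 Background

In a call auction for contingent claims, each order names a set of states, a limit price and a maximum number of shares. A share pays one dollar if the realized state is in the set. When the book closes, the organizer publishes a price for every state and fills the orders in a way that agrees with these prices.

Lange and Economides [10] make the prices unique by having the organizer place a starting order on every state. Peters, So and Ye [12] obtain the same prices from a convex program, the CPCAM. They also prove that the prices converge when the starting orders are scaled to zero, so uniqueness costs the organizer nothing.

Starting orders have a second function, which is to damp the effect of individual orders. This matters whenever the published prices are used as forecasts or to value other positions. A change in price can be measured in absolute terms, or in relative terms as is usual for odds. The size of an order can be measured in shares, which record the promised payout, or in dollars wagered, which record the cost to the trader. This gives four notions of price impact. For each of them we would like to know how much seed money is needed, and how far the CPCAM is from the best mechanism.

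### 1.2 Previous Work

Trade-offs between loss and price sensitivity are well known for sequential market makers. Hanson's logarithmic market scoring rule (LMSR) [7] with liquidity parameter $b$ loses at most $b\log S$. Chen and Pennock [4] compare the liquidity of market makers with equal loss bounds. Abernethy, Chen and Vaughan [1] describe market makers by convex regularizers and bound their loss from below in terms of market depth. Agrawal et al. [2] obtain such market makers by replacing the logarithmic term of the CPCAM with a general concave function. Heidari et al. [8] show how to execute limit orders against a market maker. Diana et al. [5] control market impact in single-asset call auctions through differential privacy.

The closest result is due to Epasto, Mahdian, Mirrokni and Zampetakis [6]. They study maps from payoff vectors to probability vectors that come within an additive error of the maximum payoff. They show that the error times the Lipschitz constant must be $\Omega(\log S)$, for relative changes and for $\ell_1$ changes in the output. The exponential mechanism [11], which has the price function of the LMSR, attains this order. In our terms, their setting is that of orders without limit prices. We know of no earlier superlogarithmic lower bound for the problem studied here.

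Limit orders change the problem because they constrain the prices. Large opposing orders hold the price of an event fixed, and several such pairs can transmit a small movement in one price to another in amplified form.

### 1.3 Our Contribution

Table 1 summarizes the bounds. They concern deterministic mechanisms that charge the published state prices, with loss and impact bounded over all books. The class of *regularized* mechanisms is defined in Section 2. It contains the CPCAM and its variants with other concave penalties.

**Table 1: Smallest Product of Worst-Case Loss and Price Impact**

| Impact | CPCAM, best starting orders | Regularized mechanisms | All mechanisms |
|---|---|---|---|
| Relative, per dollar | $S-1$ | $S-1$ | $S-1$ |
| Relative, per share | $\Theta(S)$ | $\Theta(\sqrt{S\log S})$ | $\Omega(\sqrt S)$, $O(\sqrt{S\log S})$ |
| Absolute, per dollar | $\Theta(S)$ | $\Theta(\sqrt{S\log S})$ | $\Omega(\sqrt S)$, $O(\sqrt{S\log S})$ |
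| Absolute, per share | $\Theta(S)$ | $\Theta(\log S)$ | $\Theta(\log S)$ |

The logarithmic entries are essentially known [6, 7]. The main new results are the following.

- For relative impact per dollar, no mechanism improves on the CPCAM, even by a constant factor (Theorem 2).
- For the two middle rows, a book built from a Hadamard matrix forces $\Omega(\sqrt S)$ on every mechanism. We assume no convexity, symmetry or computational efficiency (Theorem 3).
- For regularized mechanisms, this bound rises to $\Omega(\sqrt{S\log S})$ (Theorem 4).
- One convex program attains all four entries of the regularized column simultaneously, up to constant factors (Theorem 1).

Some of the tools come from elsewhere. The sum of an entropy and a logarithmic barrier was used in bandit learning by Bubeck, Cohen and Li [3]. Theorem 3 uses the hypercube averaging of Assouad's lemma (see [14]) and a standard type of volume estimate. Bounding the range of a uniformly convex function along a martingale, as in Theorem 4, is an idea that goes back to Pisier [13].

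Section 2 sets up the model and Section 3 proves the bounds. Section 4 gives a numerical illustration, and Section 5 describes what remains open.

## 2. MODELS

There are $S\ge2$ states. Let $\Delta$ be the set of probability vectors on $[S]=\{1,\dots,S\}$, and let $\Delta^\circ$ consist of the strictly positive ones. For a vector $r$ and an event $E\subseteq[S]$, write $r(E)=\sum_{i\in E}r_i$. The indicator vector of $E$ is $\mathbf 1_E$, and $e_i$ is the $i$-th unit vector. Logarithms are natural unless a base is shown.

An *order* is a triple $(E,\pi,q)$ with limit price $\pi\in[0,1]$ and limit quantity $q>0$. A *book* $B$ is a finite list of orders $(E_j,\pi_j,q_j)$. A *mechanism* assigns to every book a price vector $p\in\Delta$ and fills $0\le x_j\le q_j$ that are *price consistent*:

$$p(E_j)<\pi_j\ \Rightarrow\ x_j=q_j,\qquad p(E_j)>\pi_j\ \Rightarrow\ x_j=0 .$$

As in [10], order $j$ pays $x_jp(E_j)$. The organizer's payouts form the vector $Q=\sum_jx_j\mathbf 1_{E_j}$, and her revenue is $p\cdot Q$. The mechanism has *loss at most $L$* if

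$$\max_iQ_i-p\cdot Q\le L\quad\text{for every book.}$$

### Price Impact

The absolute and relative distances between price vectors are

$$\tau(p,p')=\max_E|p'(E)-p(E)|,\qquad \rho(p,p')=\max_i\left|\log\frac{p'_i}{p_i}\right|,$$

where $0/0=1$. Since $p(E)\ge e^{-\rho}p'(E)$, we have

$$p'(E)-p(E)\le\rho\,p'(E) \tag{1}$$

whenever $\rho$ is finite. In particular, $\tau\le\rho$.

Insert one order $(E,\pi,q)$ anywhere in a book, and suppose that the prices change from $p$ to $p'$. Let $z$ be the fill of the new order and $w=zp'(E)$ its payment. Price consistency gives $w\le\pi q$. We say that an impact is *at most $\varepsilon$* if the corresponding inequality in Table 2 holds for every book and every insertion.

**Table 2: The Four Measures of Impact**

| | Per share | Per dollar |
|---|---|---|
| Absolute | $\tau(p,p')\le\varepsilon z$ | $\tau(p,p')\le\varepsilon w$ |
| Relative | $\rho(p,p')\le\varepsilon z$ | $\rho(p,p')\le\varepsilon w$ |

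Because $\tau\le\rho$ and $w\le z$, absolute impact per share is the smallest of the four, and relative impact per dollar is the largest. In all lower bounds, $L$ and $\varepsilon$ are finite positive numbers.

### The CPCAM and Regularized Mechanisms

Consider the program

$$\text{maximize }\ \pi\cdot x-M+U(s)\quad\text{subject to }\ Q_i+s_i=M\ \ (i\in[S]),\quad 0\le x\le q, \tag{2}$$

with prices given by the multipliers of the equality constraints. The CPCAM is the case $U(s)=\sum_i\theta_i\log s_i$, where $\theta_i>0$ is the starting order on state $i$. By [12], its outcomes are the price-consistent pairs $(p,x)$ with $p\in\Delta^\circ$ that satisfy

$$Q_i+\theta_i/p_i=M\qquad(i\in[S]) \tag{3}$$

for some $M$.

We call a mechanism *regularized* if there is a convex function $R:\Delta\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, such that for every book

$$R(r)\ge R(p)+Q\cdot(r-p)\qquad(r\in\Delta). \tag{4}$$

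This is the pricing rule of [1]. It covers (2) for any concave nondecreasing $U$. Indeed, the multiplier $p$ is a supergradient of $U$ at the optimal $s$, so $R(r)=\sup_{s'}\{U(s')-r\cdot s'\}$ satisfies

$$R(r)\ge U(s)-r\cdot s=R(p)+(p-r)\cdot s=R(p)+Q\cdot(r-p).$$

### Basic Properties

The traders' surplus at prices $r$ is the convex function

$$f_B(r)=\sum_jq_j\max\{\pi_j-r(E_j),0\}.$$

**LEMMA 1.** *Let $(p,x)$ be price consistent for $B$.*

*(a) For all $r\in\Delta$, we have $f_B(p)-f_B(r)\le Q\cdot(r-p)$. If the loss is at most $L$, then $f_B(p)-f_B(r)\le L$.*

*(b) Suppose that order $j$ also belongs to a second book with a price-consistent outcome $(p',x')$. If $p'(E_j)>p(E_j)$, then $x'_j\le x_j$.*

PROOF. Price consistency gives $f_B(p)=\sum_jx_j(\pi_j-p(E_j))$, while $0\le x\le q$ gives $f_B(r)\ge\sum_jx_j(\pi_j-r(E_j))$. Subtracting, and using $Q\cdot r\le\max_iQ_i$, proves (a). In (b), either $p'(E_j)>\pi_j$ and $x'_j=0$, or $p(E_j)<\pi_j$ and $x_j=q_j$. □

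We use two further devices. First, a *peg* of the event $F$ at level $c$ with size $K$ is the pair of orders $(F,c,K)$ and $([S]\setminus F,1-c,K)$. It contributes $K|r(F)-c|$ to $f_B(r)$.

Second, states can be *merged*. Partition $[S]$ into $N$ nonempty groups, admit only orders on unions of groups, and report the total price of each group. This gives a mechanism on $N$ states whose loss and impacts are no larger than before.

## 3. SEED MONEY AND PRICE IMPACT

We begin with the upper bounds. For scalars $\theta,b\ge0$, not both zero, let the mechanism $H(\theta,b)$ choose its prices by solving

$$\underset{r\in\Delta}{\text{minimize}}\quad f_B(r)-\theta\sum_i\log r_i+b\sum_ir_i\log r_i. \tag{5}$$

The objective is strictly convex. Its minimizer $p$ lies in $\Delta^\circ$, because $f_B$ is Lipschitz and the remaining terms have infinite value or infinite slope at the boundary. The subgradients of $f_B$ at $p$ are exactly the vectors $-Q$ that arise from price-consistent fills. Hence there are price-consistent fills and a number $M$ with

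$$Q_i=M-\theta/p_i+b\log p_i\qquad(i\in[S]). \tag{6}$$

The mechanism outputs any such fills. It is regularized, with $R$ equal to the last two terms of (5). By (3), $H(\theta,0)$ is the CPCAM with uniform starting orders. The mechanism $H(0,b)$ is the call auction version of the LMSR.

**THEOREM 1.** *The mechanism $H(\theta,b)$ has loss at most $(S-1)\theta+b\log S$. Every insertion satisfies*

$$\rho\le\frac w\theta,\qquad\rho\le\frac z{4\sqrt{\theta b}},\qquad\tau\le\frac w{4\sqrt{\theta b}},\qquad\tau\le\frac z{4b},$$

*where bounds with a zero denominator are omitted.*

PROOF. By (6),

$$Q_i-p\cdot Q=\theta\Big(S-\frac1{p_i}\Big)+b\log p_i-b\sum_kp_k\log p_k\le(S-1)\theta+b\log S .$$

Now insert an order on the event $E$. Mark the new outcome with primes, and let $d=p'-p$. Applying Lemma 1(b) to the old orders gives

$$(Q'-Q)\cdot d=\sum_j(x'_j-x_j)\,d(E_j)+z\,d(E)\le z\,d(E).$$

By (1), the right side is at most $\min\{z\tau,w\rho\}$. Since $d([S])=0$, equation (6) shows that the left side equals

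$$\theta\sum_i\frac{d_i^2}{p_ip'_i}+b\sum_id_i\log\frac{p'_i}{p_i}.$$

With $t_i=\log(p'_i/p_i)$, we have $d_i^2/(p_ip_i')=4\sinh^2(t_i/2)\ge t_i^2$. The second sum is the sum of the two relative entropies between $p$ and $p'$, so it is at least $4\tau^2$ by Pinsker's inequality. Therefore

$$\theta\rho^2+4b\tau^2\le\min\{z\tau,\,w\rho\}.$$

The left side is at least each of $\theta\rho^2$, $4b\tau^2$ and $4\sqrt{\theta b}\,\rho\tau$. The four bounds follow. □

Given a budget $L$, take $\theta=L/(2(S-1))$ and $b=L/(2\log S)$. The products $L\varepsilon$ for the four rows of Table 1 are then at most

$$2(S-1),\qquad\tfrac12\sqrt{(S-1)\log S},\qquad\tfrac12\sqrt{(S-1)\log S},\qquad\tfrac12\log S .$$

### 3.1 Optimality of Uniform Starting Orders

With $b=0$, Theorem 1 says that the CPCAM has loss at most $(S-1)\theta$ and relative impact per dollar at most $1/\theta$. We now show that no mechanism has a smaller product.

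**THEOREM 2.** *If a mechanism has loss at most $L$ and relative impact per dollar at most $\varepsilon$, then $L\varepsilon\ge S-1$.*

PROOF. For the book with the single order $(\{i\},1,k)$, Lemma 1(a) with $r=e_i$ gives

$$k(1-p_i)\le L. \tag{7}$$

Thus each state has a positive price in some book. Finite relative impact forces all books to have prices with the same support, so all prices are always positive.

Let $p$ be the price vector of the book $(\{1\},1,k)$, and fix $i\ne1$. Append $m$ copies of the order $(\{i\},1,\delta)$, where $m\delta=k+2L$. Let $\hat B$ be the resulting book and $\hat p$ its price vector. Then $f_{\hat B}(e_i)=k$, and

$$f_{\hat B}(\hat p)=k(1-\hat p_1)+(k+2L)(1-\hat p_i)\ge k+2L(1-\hat p_i).$$

Lemma 1(a) yields $\hat p_i\ge1/2$.

Suppose that one of the $m$ insertions changes the price of state $i$ from $u$ to $u'$. The inserted order pays at most $\delta u'$, so $u'\le u\,e^{\varepsilon\delta u'}$. By convexity of the exponential and $u'\le1$,

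$$\frac1u-\frac1{u'}\le\frac{e^{\varepsilon\delta u'}-1}{u'}\le e^{\varepsilon\delta}-1 .$$

Summing over the insertions gives $1/p_i\le2+m(e^{\varepsilon\delta}-1)$. Letting $m\to\infty$, we obtain $1/p_i\le2+\varepsilon(k+2L)$. Now (7), applied to state 1, gives

$$L\ge k\sum_{i\ne1}p_i\ge\frac{k(S-1)}{2+\varepsilon(k+2L)}.$$

Let $k\to\infty$. □

One might hope that other starting orders would do better under the three weaker measures. They can gain at most a constant factor.

**PROPOSITION 1.** *If the CPCAM with any positive starting orders has loss at most $L$ and absolute impact per share at most $\varepsilon$, then $L\varepsilon\ge(S-1)/8$.*

PROOF. Assume that $\theta_1\le\dots\le\theta_S$. By (3), the loss in state 1 is $\sum_i\theta_i-\theta_1/p_1$. By (7), $p_1$ can be arbitrarily close to 1. Hence $L\ge(S-1)\theta_2$.

For large $k$, take the orders $(\{1\},1,k-2\theta_1)$ and $(\{2\},1,k-2\theta_2)$, and insert $(\{1\},1,z)$. All of them are filled. As $k\to\infty$, equation (3) shows that the prices of states $3,\dots,S$ tend to zero. The price of state 1 tends to the solution $t(z)\in(0,1)$ of

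$$\frac{\theta_2}{1-t}-\frac{\theta_1}t=2\theta_2-2\theta_1+z .$$

Without the inserted order, the limit is $t(0)=1/2$. Thus $t(z)-t(0)\le\varepsilon z$ for all $z>0$, and so

$$\varepsilon\ge t'(0)=\frac1{4(\theta_1+\theta_2)}\ge\frac1{8\theta_2}.\qquad\square$$

For completeness, we also prove the logarithmic bound of [6] in the present model.

**PROPOSITION 2.** *If a mechanism has loss at most $L$ and absolute impact per share at most $\varepsilon$, then $L\varepsilon\ge\lfloor\log_2S\rfloor/16$.*

PROOF. Merge the states into $\{0,1\}^n$, where $n=\lfloor\log_2S\rfloor$. Let $F_{t,a}$ be the event that bit $t$ equals $a$. For $\sigma\in\{0,1\}^n$, let $p^\sigma$ be the price vector of the book with orders $(F_{t,\sigma_t},1,k)$ for $t=1,\dots,n$. Lemma 1(a) with $r=e_\sigma$ gives

$$k\sum_t\big(1-p^\sigma(F_{t,\sigma_t})\big)\le L.$$

Changing $\sigma_t$ takes one deletion and one insertion, so it moves the prices by at most $2\varepsilon k$ in the distance $\tau$. Hence the average of $p^\sigma(F_{t,\sigma_t})$ over $\sigma$ is at most $1/2+\varepsilon k$. It follows that $L\ge kn(1/2-\varepsilon k)$. Take $k=1/(4\varepsilon)$. □

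### 3.2 Example of Amplification by Limit Orders

We turn to the two middle rows of Table 1. We will construct pegs under which the price of each single state is tied to the price of a large event.

Let $N=16^m$ with $m\ge1$, and consider a market with $N$ states. Let $J$ be the $4\times4$ matrix of ones, and set

$$C=(J-2I)^{\otimes2m}.$$

This is a symmetric $N\times N$ matrix with entries $\pm1$ and trace $N$. The vectors

$$(1,1,1,1),\quad(1,1,-1,-1),\quad(1,-1,1,-1),\quad(1,-1,-1,1)$$

are orthogonal eigenvectors of $J-2I$, with eigenvalues $2,-2,-2,-2$. Their tensor products form an orthogonal basis of $\pm1$ eigenvectors of $C$, with eigenvalues $\pm\sqrt N$. The all-ones vector $\mathbf 1$ has eigenvalue $\sqrt N$.

Let $X$ be the set of basis vectors with eigenvalue $-\sqrt N$. The trace shows that $|X|=(N-\sqrt N)/2$. Moreover,

$$Cr=\sqrt N\,r-\frac2{\sqrt N}\sum_{\chi\in X}(\chi\cdot r)\,\chi .$$

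Define $\eta(r)=\sum_{\chi\in X}|\chi\cdot r|$ and $D_i=\{l:C_{il}=1\}$. For $r\in\Delta$ we have $r(D_i)=(1+(Cr)_i)/2$, and therefore

$$\Big|\,r(D_i)-\frac12-\frac{\sqrt N}2\,r_i\Big|\le\frac{\eta(r)}{\sqrt N}. \tag{8}$$

For every $\chi\in X$, peg the event $\{l:\chi_l=1\}$ at level $1/2$ with size $K$. Together these pegs contribute $\frac K2\eta(r)$ to the surplus. When they hold exactly, (8) says that the price of $D_i$ moves $\sqrt N/2$ times as far as the price of state $i$.

We also need to know that the pegs leave the prices enough room to move. Let

$$P=\{r\in\Delta:\ \eta(r)=0,\ \ r_i\le2/N\text{ for all }i\}.$$

**LEMMA 2.** *For a uniformly random subset $T\subseteq[N]$, we have $\mathbb E\max_{r\in P}r(T)\ge\frac12+\frac1{96}$.*

PROOF. Let $W$ be the span of $\mathbf 1$ and $X$. Its codimension is $\nu=(N+\sqrt N)/2-1$, so $\nu\ge N/2$ and $\nu\ge9$. By linear programming duality,

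$$h(\xi):=\max\{\xi\cdot u:\ u\in W^\perp,\ \|u\|_\infty\le1\}=\min_{y\in W}\|\xi-y\|_1 .$$

The points of $P$ are the vectors $(\mathbf 1+u)/N$ with $u$ feasible in this maximum. With $\sigma=2\cdot\mathbf 1_T-\mathbf 1$, the expectation in the lemma therefore equals $\frac12+\mathbb Eh(\sigma)/(2N)$.

Let $\xi$ be uniform on $[-1,1]^N$. Rounding each $\xi_i$ independently to a sign with mean $\xi_i$ produces a uniform sign vector. Since $h$ is convex, $\mathbb Eh(\sigma)\ge\mathbb Eh(\xi)$. It remains to show that $\mathbb Eh(\xi)\ge N/48$.

Choose a minimizer $y\in W$ whose set $Z$ of coordinates agreeing with $\xi$ is as large as possible. No nonzero $y_0\in W$ vanishes on $Z$. Otherwise $\|\xi-y-ty_0\|_1$ would be affine near $t=0$, hence constant, and we could move $t$ until one more coordinate agreed. So $Z$ contains a set $I$ of size $N-\nu$ for which the restriction map $W\to\mathbb R^I$ is bijective. Thus $h(\xi)=\|\xi-y_I(\xi)\|_1$ for some such $I$, where $y_I(\xi)$ is the element of $W$ that agrees with $\xi$ on $I$.

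Now fix any $I$ with bijective restriction map, and condition on the coordinates of $\xi$ in $I$. The other coordinates of $\xi-y_I(\xi)$ are uniform on a translate of $[-1,1]^\nu$. An $\ell_1$ ball of radius $t$ in $\mathbb R^\nu$ has volume $(2t)^\nu/\nu!$, so

$$\Pr\big[\|\xi-y_I(\xi)\|_1\le t\big]\le t^\nu/\nu!\le(et/\nu)^\nu .$$

There are at most $2^N\le4^\nu$ sets $I$. Taking $t=\nu/12$ gives

$$\Pr[h(\xi)\le\nu/12]\le(e/3)^\nu\le(e/3)^9<1/2.$$

Hence $\mathbb Eh(\xi)\ge\nu/24\ge N/48$. □

**THEOREM 3.** *There is an absolute constant $c>0$ with the following property. Let $S\ge16$, and suppose that a mechanism has loss at most $L$. If either its relative impact per share or its absolute impact per dollar is at most $\varepsilon$, then $L\varepsilon\ge c\sqrt S$.*

PROOF. Merge the states into $N=16^m$ groups, where $N\le S<16N$. For $T\subseteq[N]$, the book $B_T$ consists of the pegs above, followed by one order for each $i\in T$ in increasing order of $i$. These last orders are specified below. Let $p^T$ be the price vector of $B_T$. For uniformly random $T$,

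$$A:=\mathbb E\,p^T(T)-\frac12=\frac14\sum_i\mathbb E\Big[p_i^{T\cup\{i\}}-p_i^{T\setminus\{i\}}\Big]. \tag{9}$$

We will show that a small loss makes $A$ large, while a small impact makes it small.

*Relative impact per share.* Let the order for $i$ be $(D_i,1,k)$, and take $K=2k\sqrt N$. For $r\in P$, Lemma 1(a) and (8) give

$$L\ \ge\ \frac K2\eta(p^T)+k\sum_{i\in T}\big(r(D_i)-p^T(D_i)\big)\ \ge\ \frac{k\sqrt N}2\big(r(T)-p^T(T)\big).$$

Here the errors from (8) total at most $k\sqrt N\,\eta(p^T)$, which the first term absorbs. By Lemma 2,

$$L\ge\frac{k\sqrt N}2\Big(\frac1{96}-A\Big).$$

The two prices in the $i$-th term of (9) are within a factor $e^{\varepsilon k}$ of each other. Their difference is therefore at most $\tanh(\varepsilon k/2)\le\varepsilon k/2$ times their sum. That sum has expectation $2\,\mathbb Ep_i^T$, so $A\le\varepsilon k/4$. Choosing $k=1/(48\varepsilon)$ yields $L\varepsilon\ge\sqrt N/(96\cdot192)$.

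*Absolute impact per dollar.* Let the order for $i$ be $(\{i\},2/N,k)$. Every $r\in P$ has $r_i\le2/N$, so Lemma 1(a) gives

$$L\ \ge\ \frac K2\eta(p^T)+k\big(r(T)-p^T(T)\big).$$

It follows that $L\ge k(\frac1{96}-A)$, and also that $\eta(p^T)\le\eta_0:=2(L+k)/K$ for every $T$.

The order for $i$ pays at most $2k/N$. Inserting it thus changes the price of $D_i$ by at most $2\varepsilon k/N$. By (8),

$$\big|p_i^{T\cup\{i\}}-p_i^{T\setminus\{i\}}\big|\le\frac{4\varepsilon k}{N^{3/2}}+\frac{4\eta_0}N .$$

Hence $A\le\varepsilon k/\sqrt N+\eta_0$. Letting $K\to\infty$ gives

$$L\ge k\Big(\frac1{96}-\frac{\varepsilon k}{\sqrt N}\Big).$$

Choosing $k=\sqrt N/(192\varepsilon)$ yields $L\varepsilon\ge\sqrt N/192^2$.

In both cases the theorem follows from $\sqrt N>\sqrt S/4$. □

### 3.3 A Matching Bound for Regularized Mechanisms

Could another penalty $U$ in (2) remove the factor $\sqrt{\log S}$ from Theorem 1? We show that it cannot.

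Throughout this subsection, fix a regularized mechanism with loss at most $L$. Assume that either its relative impact per share or its absolute impact per dollar is at most $\varepsilon$.

Adding (4) to the first inequality of Lemma 1(a) shows that the price vector of a book $B$ minimizes $f_B+R$ over $\Delta$. By (4), $R$ is finite at every price vector that the mechanism outputs. By (7), these vectors come arbitrarily close to every vertex of $\Delta$. Convexity then makes $R$ finite on $\Delta^\circ$.

Our first step is an exact penalty argument, which lets us place the prices where we wish.

**LEMMA 3.** *Let $B_0$ be a book such that $Z=\{r\in\Delta:f_{B_0}(r)=0\}$ is a nonempty subset of $\Delta^\circ$. Let $B_1$ be a book for which $f_{B_1}+R$ has a unique minimizer $u$ over $Z$. Form a book from $B_0$, with its quantities multiplied by $K$, followed by $B_1$. For all sufficiently large $K$, its price vector is $u$.*

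PROOF. Hoffman's error bound [9] says that the distance to a nonempty polyhedron is at most a constant times the total violation of its defining inequalities. Hence $f_{B_0}(r)\ge\kappa\operatorname{dist}(r,Z)$ on $\Delta$ for some $\kappa>0$.

The convex function $f_{B_1}+R$ is Lipschitz, with some constant $\Lambda$, on a neighborhood in $\Delta$ of the compact set $Z$. Let $K>\Lambda/\kappa$. Comparing a point of this neighborhood with its nearest point in $Z$ shows that $u$ is a strict local minimizer of $Kf_{B_0}+f_{B_1}+R$. By convexity, it is the unique global minimizer. □

Call a nonzero vector $v$ *peggable* if, for some family $\mathcal F$ of events,

$$\{d\in\mathbb R^S:\ d([S])=0,\ \ d(F)=0\text{ for all }F\in\mathcal F\}=\mathbb Rv .$$

Let $p^0$ be the uniform price vector. The next lemma says that the loss limits the growth of $R$, while the impact forces $R$ to be curved in peggable directions.

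**LEMMA 4.**

*(a) If $p\in\Delta$ and $p_i\ge1/(2S)$ for all $i$, then $R(p)-R(p^0)\le L$.*

*(b) Let $v$ be peggable, with $p\pm v\in\Delta^\circ$. Suppose that $v_i=p_i/2$ for some state $i$, and that $v(G)=\gamma>0$ for some event $G$. Then*

$$\frac{R(p+v)+R(p-v)}2-R(p)\ge\frac\gamma{10\varepsilon}.$$

PROOF. (a) Peg each singleton $\{i\}$ at level $p_i$. By Lemma 3, large enough pegs give the price vector $p$. Since $2p-p^0\in\Delta$, inequality (4) yields

$$R(p)-R(p^0)\le Q\cdot(p-p^0)=Q\cdot(2p-p^0)-Q\cdot p\le L .$$

(b) Let $\varphi(t)=R(p+tv)$, and put $\Gamma=\varphi'_-(\frac12)-\varphi'_+(-\frac12)\ge0$, where the subscripts denote one-sided derivatives. Convexity gives

$$\varphi(1)+\varphi(-1)\ \ge\ \varphi(\tfrac12)+\varphi(-\tfrac12)+\frac\Gamma2\ \ge\ 2\varphi(0)+\frac\Gamma2 .$$

So it suffices to prove that $\Gamma\ge2\gamma/(5\varepsilon)$.

Set $u=p-v/2$ and $u'=p+v/2$. Let $B_0$ consist of a unit peg of each $F\in\mathcal F$ at level $p(F)$, together with the orders $(G,u(G),1)$ and $([S]\setminus G,1-u'(G),1)$. The zero set of $f_{B_0}$ in $\Delta$ is the segment $[u,u']$.

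Take any event $E$ with $v(E)>0$ and any $k>\Gamma/v(E)$. We can choose $\lambda\ne0$ such that

$$\lambda\,v(E)<\varphi'_+(-\tfrac12)\qquad\text{and}\qquad(\lambda+k)\,v(E)>\varphi'_-(\tfrac12).$$

Let $B_1$ be the order $(E,1,\lambda)$ if $\lambda>0$, and the order $([S]\setminus E,1,-\lambda)$ if $\lambda<0$. In either case, $f_{B_1}(r)$ equals $-\lambda r(E)$ plus a constant. Thus $f_{B_1}+R$ is strictly increasing from $u$ to $u'$. After the order $(E,1,k)$ is appended, it is strictly decreasing.

Apply Lemma 3 to both cases with a common $K$. We obtain a book in which inserting $(E,1,k)$ moves the prices from $u$ to $u'$.

If the relative impact per share is at most $\varepsilon$, take $E=G$. Since $u'_i/u_i=5/3$, we have $\varepsilon k\ge\log(5/3)>2/5$ for every $k>\Gamma/\gamma$.

If the absolute impact per dollar is at most $\varepsilon$, take $E=\{i\}$. The inserted order pays at most $ku'_i=\frac52kv_i$, and $\tau(u,u')\ge\gamma$. Hence $\gamma\le\frac52\varepsilon kv_i$ for every $k>\Gamma/v_i$.

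In both cases $\Gamma\ge2\gamma/(5\varepsilon)$. □

**THEOREM 4.** *There is an absolute constant $c>0$ with the following property. Let $S\ge48$, and suppose that a regularized mechanism has loss at most $L$. If either its relative impact per share or its absolute impact per dollar is at most $\varepsilon$, then $L\varepsilon\ge c\sqrt{S\log S}$.*

PROOF. We construct a random walk of price vectors. It takes $\Omega(S)$ steps in expectation, and Lemma 4(b) applies to each step with $\gamma$ of order $\sqrt{(\log S)/S}$.

*Parameters.* Let $N=16^m$ be the largest power of 16 with $3N\le S$. Then $m\ge1$ and $N>S/48$. Let $n$ be the largest power of 2 with $mn^2\le N$. Then

$$n>\tfrac12\sqrt{N/m},\qquad2^{m-1}\le n\le N/2. \tag{10}$$

Put $\beta=1/(2S)$ and $\gamma=N\beta/(2n)$. Designate $N$ *main* states, and choose $mn^2$ disjoint *spare pairs* among the other states.

*The walk.* Start at $p^0$, where every coordinate is $2\beta$. Call the amount by which a main state's price exceeds $\beta$ its *excess*. The total excess is $N\beta=2n\gamma$.

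There are phases $\ell=1,\dots,m$. At the start of phase $\ell$, the whole excess is spread evenly over a block of $N/2^{\ell-1}$ main states. Split this block into equal halves $G$ and $G'$. At each step of the phase, take an unused spare pair $(i,i')$, and add to the current point an independent fair sign times

$$v=\alpha(\mathbf 1_G-\mathbf 1_{G'})+\beta(e_i-e_{i'}),\qquad\alpha=\gamma/|G| .$$

The phase ends when its signs sum to $n$ or $-n$. The excess is then spread evenly over one of the halves, which becomes the next block. The walk stops at the end of phase $m$ or after $mn^2$ steps, whichever comes first. No coordinate ever falls below $\beta$.

*Each direction is peggable.* By (10), $\beta/\alpha=n/2^{\ell-1}$ is a positive integer and is at most $|G|=N/2^\ell$. Choose $G_0\subseteq G$ of this size. Let $\mathcal F$ consist of

- the singletons outside $G\cup G'\cup\{i,i'\}$;
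- the pairs $\{g,g'\}$ with $g\in G$ and $g'\in G'$;
- the events $G_0\cup\{i'\}$ and $\{i,i'\}$.

Then $v([S])=0$, and $v(F)=0$ for all $F\in\mathcal F$. Conversely, suppose that $d(F)=0$ for all $F\in\mathcal F$. The singletons make $d$ vanish outside $G\cup G'\cup\{i,i'\}$. The pairs force $d$ to equal some constant $t\alpha$ on $G$ and $-t\alpha$ on $G'$. The last two events give $d_{i'}=-t\beta$ and $d_i=t\beta$. Thus $d=tv$.

Since the spare pair was unused, $v_i$ is half the current price of state $i$. Also $v(G)=\gamma$. By Lemma 4(b), each step raises $R$ by at least $\gamma/(10\varepsilon)$ in conditional expectation.

*Counting the steps.* Let $t_1,\dots,t_m$ be independent copies of the time at which a simple random walk first reaches $\pm n$. The number of steps is distributed as $\min\{\sum_\ell t_\ell,\,mn^2\}$, which is at least $\sum_\ell\min\{t_\ell,n^2\}$. Kolmogorov's maximal inequality gives $\Pr[t_\ell\le t]\le t/n^2$, so

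$$\mathbb E\min\{t_\ell,n^2\}\ge\sum_{t=0}^{n^2-1}\Big(1-\frac t{n^2}\Big)\ge\frac{n^2}2 .$$

The expected number of steps is therefore at least $mn^2/2$. Applying Lemma 4(a) to the final point, we conclude that

$$L\ \ge\ \frac{mn^2}2\cdot\frac\gamma{10\varepsilon}\ =\ \frac{mnN}{80\,S\varepsilon}\ \ge\ \frac{\sqrt{mN}}{7680\,\varepsilon}.$$

Since $N>S/48$ and $m=\log_{16}N\ge1$, we have $mN=\Omega(S\log S)$. □

### 3.4 Restricted Books

The books of Section 3.2 use limit prices and complicated events. For relative impact per share, both features are needed.

**PROPOSITION 3.** *The mechanism $H(0,b)$ has loss at most $b\log S$, and the following hold.*

*(a) If all orders, including the inserted one, have limit price 1, then $\rho\le z/b$ and $\tau\le w/b$.*

*(b) If all orders, including the inserted one, are on intervals of $[S]$, then $\rho\le z/b$ for arbitrary limit prices.*

PROOF. The loss bound is part of Theorem 1.

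Part (a) is the usual property of exponential weights [11]. Every order on a proper subset of $[S]$ is filled, and orders on $[S]$ do not affect the prices in (6). Thus the insertion multiplies the prices in $E$ by $e^{z/b}$ and renormalizes. This gives $\rho\le z/b$. It also gives $\tau=p'(E)-p(E)$, which is at most $w/b$ by (1).

For (b), let $d=p'-p$, and let $\delta_k=d(\{1,\dots,k\})$ for $0\le k\le S$. Fix $i$ with $d_i\ne0$, and choose $t$ strictly between $\delta_{i-1}$ and $\delta_i$. Put $y_k=1$ if $\delta_k>t$ and $y_k=0$ otherwise, and let $v_k=y_k-y_{k-1}$.

Then $v([S])=0$ and $v_i\ne0$. For every interval $F$, we have $v(F)\in\{0,\pm1\}$, and a nonzero value has the sign of $d(F)$. By (6) and Lemma 1(b),

$$b\sum_kv_k\log\frac{p'_k}{p_k}=(Q'-Q)\cdot v=\sum_j(x'_j-x_j)\,v(E_j)+z\,v(E)\le z .$$

Every term on the left is nonnegative, and the $i$-th term is $b\,|\log(p'_i/p_i)|$. □

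## 4. SAMPLE APPLICATION

Consider a market on twelve binary events, so that $S=4096$. Suppose the organizer requires that each share filled should change every state price by a factor of at most $e^{0.001}$. Our results give the following figures.

| Mechanism | Orders admitted | Worst-case loss in dollars |
|---|---|---|
| CPCAM, any starting orders | all | at least 511,875 |
| $H(12.5,\,5000)$ | all | at most 92,777 |
| $H(0,\,1000)$ | limit price 1 only | at most 8,318 |

Suppose instead that she imposes the same requirement on each dollar wagered. By Theorem 2, every mechanism must then risk 4,095,000 dollars. The CPCAM with a starting order of 1,000 dollars on each state meets the requirement at exactly that risk.

We have not optimized the constants in Theorems 3 and 4, and they are too small to be informative for a market of this size.

## 5. DISCUSSION

Whether the starting orders of the CPCAM can be improved depends on what they are meant to protect. For protecting the odds against a trader with a limited budget, they are exactly optimal. Under the other three measures, they cost more than necessary by a factor of order at least $\sqrt{S/\log S}$. The program (5) recovers this factor, and no other concave nondecreasing penalty in (2) improves on it by more than a constant.

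One gap remains. For mechanisms that are not regularized, the two middle rows of Table 1 are determined only up to a factor of $\sqrt{\log S}$. The proof of Theorem 4 relies on a single function $R$ serving all books. A general mechanism can inspect the pegs and direct its seed money to the states they endanger. We do not know whether this freedom is enough to reach $O(\sqrt S)$.

Our lower bounds also assume that traders pay the state prices. Peters, So and Ye allow the organizer to charge anything up to the limit price. It would be interesting to know how much of the required seed money this additional revenue can replace.
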